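# How heavy is too heavy? Sharp dimension thresholds for persistent homology under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sansford, Whiteley and Rubin-Delanchy showed, under sub-Gaussian assumptions, that the persistence diagrams of $n$ samples reflect latent topology once the dimension is large compared with $\log n$. We determine how far this extends to noise with polynomial tails of index $q>2$. The answer depends on the homological degree. For a latent manifold of dimension $d$ and each $k\le d$, the degree-$k$ Rips diagram of data in $\mathbb R^p$ is consistent, up to a scale fixed by the manifold, if and only if
$$p\gg n^{a_k},\qquad a_k=\frac{2}{q-2/(k+1)}.$$
For $k=0,1$ no restriction on scale is needed. Homology therefore emerges from the top degree downwards. When $q=4$, cavities need $p\gg n^{3/5}$, loops need $p\gg n^{2/3}$ and connected components need $p\gg n$. Loops and cavities can be estimated consistently even while the Gromov–Hausdorff distance from the data to the manifold diverges. At each threshold, the spurious bars converge to an explicit Poisson process.

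## 1 Introduction

**Persistent homology in high dimensions.** Suppose that $\mathbf Y_1,\ldots,\mathbf Y_n\in\mathbb R^p$ are noisy observations of a latent space $\mathcal M$. Topological data analysis estimates the persistence diagrams of $\mathcal M$ from the pairwise distances in $\mathcal Y_n=\{\mathbf Y_1,\ldots,\mathbf Y_n\}$. Working in a random function model adapted from [2], Sansford et al. [1] proved that this succeeds, up to an offset caused by noise, when the ambient intrinsic dimension satisfies $p_{\rm int}\gg\log n$. Their argument controls all dot products uniformly, deduces a Gromov–Hausdorff bound, and applies stability of persistence diagrams.

**The gap between estimating distances and estimating topology.** The logarithm in [1] comes from sub-Gaussianity, and the authors anticipate that polynomial moment conditions would require a larger dimension. For independent vectors with four moments, their appendix obtains uniform concentration when $p\gg n^2$, as in [3]. What does persistent homology itself require?

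Sharper concentration inequalities cannot settle this. A single noise entry of order $\sqrt p$ spoils the Gromov–Hausdorff approximation, and such entries appear unless $p\gg n^{2/(q-2)}$. However, the displaced samples mostly move along different coordinate axes. We show that they cannot then combine to form loops or cavities. A spurious $k$-cycle at a small scale needs $k+1$ samples linked by shared axes, which is a much rarer event.

**Contributions.**

- In section 2 we decompose the Rips persistent homology of a space to which mutually orthogonal groups of outliers have been added.
- In section 3 we show that the random function model with heavy-tailed noise has this geometry.
- In section 4 we prove matching upper and lower bounds on the dimension needed in each degree. The lower bounds hold for every smooth closed latent manifold.
- In section 5 we identify the limiting diagram at each threshold.

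The closest earlier work concerns *crackle*, the homology created by heavy tails in a fixed dimension [5–7]. The appendices discuss this and other related work, and contain all proofs.

**Notation and conventions.** We write $u_n\gg v_n$ when $u_n/v_n\to\infty$. "With high probability" means with probability tending to one. Homology has coefficients in a fixed field.

The Rips complex $R_t(X)$ consists of the finite subsets of $X$ of diameter at most $t$. The diagram of $t\mapsto H_k(R_t(X))$ is $\mathrm{dgm}_k(X)$, and its points are called bars. For $T\in(0,\infty]$, the truncation $D^T$ replaces each endpoint $t$ of a bar of $D$ by $\min(t,T)$. Truncation does not increase the bottleneck distance $d_{\rm b}$.

We use two facts from [4]. A compact pseudometric space has well-defined diagrams, each with finitely many bars longer than any given positive length. If a correspondence between two spaces distorts distances by at most $\eta$, their diagrams are within $\eta$ in $d_{\rm b}$. The second fact also applies to finite sets whose dissimilarities violate the triangle inequality.

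## 2 A decomposition theorem for orthogonal outliers

Let $\mathcal M\subset\ell_2$ be compact, and identify it with $\mathcal M\times\{0\}\subset\ell_2\times\mathbb R^p$. Let $O$ be a finite set of *outliers*. Outlier $u$ is located at $(x_u,s_u)$, where $x_u\in\mathcal M$ is its *foot* and $s_u\ne0$. Suppose that $O$ is partitioned into *groups*, with $s_u\cdot s_v=0$ whenever $u$ and $v$ belong to different groups. Put $\mathcal V=\mathcal M\sqcup O$.

For nonempty $S\subseteq O$, define
$$\beta(S)=\min_{x\in\mathcal M}\max_{u\in S}\big(\|x-x_u\|^2+\|s_u\|^2\big)^{1/2},\qquad \alpha(S)=\max\Big\{\mathrm{diam}(S),\ \max_{u\in S}\beta(S\setminus\{u\})\Big\},$$
with $\beta(\emptyset)=0$. Thus $\beta(S)$ is the first scale at which $S$ has a common neighbour in $\mathcal M$. Set $\mathrm{bar}(S)=[\alpha(S),\beta(S))$, discarding it if it is empty.

We call $\mathcal M$ *regular of dimension* $d\geq1$ if it is either a smooth compact $d$-dimensional submanifold of a Euclidean space, without boundary, or a compact convex set of dimension $d$.

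**Theorem 1.** *For every $k\geq0$,*
$$\mathrm{dgm}_k(\mathcal V)=\mathrm{dgm}_k(\mathcal M)\sqcup\mathcal S_k,$$
*where $\mathcal S_k$ is the diagram of $t\mapsto H_k(R_t(\mathcal V),R_t(\mathcal M))$. Moreover:*

*(a) If every group is a singleton, then $\mathcal S_k$ is empty for all $k\ge1$.*

*(b) If $\mathcal M$ is regular, there is $T_0>0$, depending only on $\mathcal M$, with the following property. If every group has at most $k+1$ members and $T\le T_0$, then*
$$\mathcal S_k^T=\{\mathrm{bar}(G):G\text{ is a group with }|G|=k+1\}^T.$$
*For convex $\mathcal M$ we may take $T_0=\infty$.*

We call the bars of $\mathcal S_k$ *spurious*. The theorem places no restriction on the number of outliers or on their distance from $\mathcal M$.

## 3 Orthogonal outliers emerge from heavy-tailed noise

**Model definition.** Following [1], let
$$\mathbf Y_i=\mathbf Y^{\rm nf}(z_i)+\sigma\mathbf E_i,$$
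where $\mathbf Y^{\rm nf}$ is a random function on a latent space $\mathcal Z$ and $\sigma>0$ is fixed. Let $\psi$ be a feature map of the kernel $p^{-1}\mathbb E[\mathbf Y^{\rm nf}(z)\cdot\mathbf Y^{\rm nf}(z')]$. Write
$$\mathcal M=\psi(\mathcal Z),\qquad x_i=\psi(z_i),\qquad f_i=p^{-1/2}\mathbf Y^{\rm nf}(z_i),\qquad e_i=p^{-1/2}\sigma\mathbf E_i.$$
Our $\mathcal M$ is the set denoted $p^{-1/2}\mathcal M$ in [1].

**A1.** The set $\mathcal M$ is fixed and compact, and the $x_i$ are i.i.d. from a fixed law $\nu$ with support $\mathcal M$. As $n\to\infty$, we have $n\le p^A$ for some constant $A$.

**A2.** In probability, $\max_{i,j}|f_i\cdot f_j-x_i\cdot x_j|\to0$ and $\max_i\|f_i\|_\infty\to0$.

**A3.** The noise entries $E_{il}$ are independent of each other and of the collection $(x_i,f_i)_{i\le n}$. They have mean zero and variance one. For constants $q>2$ and $K$, they satisfy $\mathbb P(|E_{il}|>h)\le Kh^{-q}$ for all $h>0$.

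Assumption **A2** holds for the sub-Gaussian signals of [1] if, uniformly over $z$, $p_{\rm int}\gg\log(np)$ and the entries of the mean vector are $o(\sqrt p)$. The first limit is [1, Proposition 2] with $\sigma=0$. The second follows from a union bound, because each centred entry of $f_i$ is sub-Gaussian with variance proxy $O(1/p_{\rm int})$.

For lower bounds we need the tail index to be exactly $q$.

**A4.** The variables $\sigma E_{il}$ have a common density $g$, with $|h|^{q+1}g(h)\to\kappa\in(0,\infty)$ as $|h|\to\infty$.

Standardised Student noise with $q$ degrees of freedom is an example.

**Relationship between the data and the space $\mathcal V$.** Even Gaussian noise adds $2\sigma^2$ to normalised squared distances. We remove this offset by relabelling the scale, and define
$$\widehat D_k=\text{the diagram of }\ t\mapsto H_k\Big(R_{\sqrt{t^2+2\sigma^2}}\big(p^{-1/2}\mathcal Y_n\big)\Big),\quad t\ge0.$$
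The complexes are the ordinary Rips complexes of the data. The target is $D_k=\mathrm{dgm}_k(\mathcal M)$.

Fix $\epsilon>0$. Call the entry $e_{il}$, in row $i$ and column $l$, a *spike* if $|e_{il}|>\epsilon$, and call its value its *height*. Obtain $s_i$ from $e_i$ by setting all other entries to zero. The outliers are the rows with $s_i\neq0$, placed at $(x_i,s_i)$. Link two outliers if they have spikes in a common column, and take the connected components as groups. This defines a space $\mathcal V_\epsilon$ of the type in section 2.

**Proposition 1.** *Under **A1**–**A3** there is $C_0$, depending only on $q$ and $A$, such that for every fixed $\epsilon>0$ and $k\geq 0$,*
$$d_{\rm b}\big(\widehat D_k,\mathrm{dgm}_k(\mathcal V_\epsilon)\big)\le C_0\epsilon+o_{\mathbb P}(1).$$

**Sizes of the groups.** Define
$$\lambda=np^{-q/2},\qquad \Lambda_k=p\lambda^{k+1},\qquad a_k=\frac{2}{q-2/(k+1)}.$$
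Then $\Lambda_k\to0$ if and only if $p\gg n^{a_k}$. Under **A4**, a column contains of order $\lambda$ spikes on average.

Call a group *simple* if all its spikes lie in one column. We record a simple group by the feet and heights of its members, which are points of $\mathcal M\times\mathbb R$. On $\mathcal M\times(\mathbb R\setminus\{0\})$ define the measure
$$\nu_*(\mathrm dx,\mathrm dh)=\nu(\mathrm dx)\,\kappa|h|^{-q-1}\mathrm dh.$$
Let $\Pi_{k,\theta}$ be the Poisson process of $(k+1)$-tuples with intensity $\theta\,\nu_*^{\otimes(k+1)}/(k+1)!$, with the order within each tuple forgotten.

**Lemma 1.** *Assume **A1** and **A3**, and fix $\epsilon>0$ and $k\ge0$.*

*(a) The probability that some group has at least $k+1$ members is $O(\Lambda_k)$. The probability that some group with exactly $k+1$ members is not simple is $o(\Lambda_k)$.*

*(b) Assume also **A4** and $\lambda\to0$. Let $p'\le p$ satisfy $p'\lambda^{k+1}\to\theta\in(0,\infty)$. The collection of simple groups of size $k+1$ in the first $p'$ columns converges in total variation to $\Pi_{k,\theta}$, restricted to tuples whose heights all exceed $\epsilon$ in absolute value.*

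## 4 Sharp thresholds for consistency of persistence diagrams

We say that degree $k$ is *consistent up to scale $T$* if $d_{\rm b}(\widehat D_k^T,D_k^T)\to0$ in probability. When $T=\infty$ we simply say *consistent*. Our first result allows any compact latent space.

**Theorem 2.** *Assume **A1**–**A3**.*

*(a) For every $k$, $\min_{D\subseteq\widehat D_k}d_{\rm b}(D,D_k)\to0$ in probability.*

*(b) If $p\gg n^{2/(q-2)}$, every degree is consistent.*

*(c) If $p\gg n^{2/(q-1)}$, every degree $k\ge1$ is consistent.*

By part (a), the true bars are always approximately present. Inconsistency can only come from additional bars. Our main result determines when these appear.

**Theorem 3.** *Assume **A1**–**A3**, let $\mathcal M$ be regular of dimension $d$, and let $0<T\le T_0$.*

*(a) If $p\gg n^{a_k}$, then degree $k$ is consistent up to scale $T$.*

*(b) Conversely, if **A4** holds, $k\le d$, and degree $k$ is consistent up to scale $T$, then $p\gg n^{a_k}$.*

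For $k\geq1$ these conclusions lie beyond any bound on the Gromov–Hausdorff distance from the data to $\mathcal M$. Indeed, suppose **A4** holds and $p\ll n^{a_0}$. Then $np^{1-q/2}\to\infty$, so $\max_{i,l}|e_{il}|\to\infty$ in probability, while most rows have no spike. The diameter of $p^{-1/2}\mathcal Y_n$ therefore diverges, and so does its Gromov–Hausdorff distance from $\mathcal M$.

Without geometric restrictions, the exponent in theorem 2(c) cannot be improved in any degree.

**Proposition 2.** *For every $k\ge1$ there is a space $\mathcal M$ with $2k$ points for which the following holds. Under **A1**–**A4** with $\lambda\to0$, degree $k$ is consistent only if $p\gg n^{2/(q-1)}$.*

**An example: $\mathcal M$ is a torus.** Take any smooth two-dimensional torus, and Student noise with four degrees of freedom. Theorem 3 gives the following conditions for consistency up to scale $T_0$.

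| Feature | Degree | Necessary and sufficient condition |
|---|---|---|
| One cavity | 2 | $p\gg n^{3/5}$ |
| Two loops | 1 | $p\gg n^{2/3}$ |
| One component | 0 | $p\gg n$ |

By Markov's inequality, these conditions suffice for any noise in **A3** with bounded fourth moments. Taking $q$ slightly above $4$ shows that none of the three exponents can be lowered over that class.

## 5 Spurious bars at the threshold

**Theorem 4.** *Assume **A1**–**A4**, let $\mathcal M$ be regular, and let $0<T\le T_0$. If $\Lambda_k\to\theta\in(0,\infty)$, then*
$$\widehat D_k^T\ \longrightarrow\ \big(D_k\sqcup\{\mathrm{bar}(S):S\in\Pi_{k,\theta}\}\big)^T$$
*in distribution with respect to the bottleneck distance.*

Each spurious bar has a concrete source. In degree zero it is a single displaced sample. In degree one it is a handle, formed by two samples displaced along the same axis. In degree two, three such samples form a roof over a patch of $\mathcal M$.

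## 6 Limitations and outlook

Our lower bounds concern the Rips diagram of the raw data, which is the estimator analysed in [1]. They are not lower bounds over all estimators. For example, the proof of proposition 1 shows that clipping the entries of $p^{-1/2}\mathbf Y_i$, at a level tending to zero slowly enough, restores consistency under **A1**–**A3**. Nor do the bounds apply to the grid-cell analysis in [1], where dimension reduction and density-based subsampling precede persistent homology.

For $k\ge2$, theorem 3 leaves open the threshold for a given curved manifold at scales above $T_0$. For $k>d$ it gives only a sufficient condition. We have not treated self-normalised data, Čech filtrations or dependent noise coordinates.

## References

[1] H. Sansford, N. Whiteley and P. Rubin-Delanchy. How high is 'high'? Rethinking the roles of dimensionality in topological data analysis and manifold learning. arXiv:2505.16879, 2025.

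[2] N. Whiteley, A. Gray and P. Rubin-Delanchy. Statistical exploration of the manifold hypothesis. arXiv:2208.11665.

[3] P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 67, 2005.

[4] F. Chazal, V. de Silva and S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata*, 173, 2014.

[5] R. J. Adler, O. Bobrowski and S. Weinberger. Crackle: the homology of noise. *Discrete Comput. Geom.*, 52, 2014.

[6] T. Owada and R. J. Adler. Limit theorems for point processes under geometric constraints (and topological crackle). *Ann. Probab.*, 45, 2017.

[7] T. Owada and O. Bobrowski. Convergence of persistence diagrams for topological crackle. *Bernoulli*, 26, 2020.

[8] Y. Hiraoka, Y. Imoto, S. Kanazawa and E. Liu. Curse of dimensionality on persistence diagrams. arXiv:2404.18194.

[9] S. Damrich, P. Berens and D. Kobak. Persistent homology for high-dimensional data based on spectral methods. arXiv:2311.03087.

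[10] N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.*, 38, 2010.

[11] A. Auffinger, G. Ben Arous and S. Péché. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

[12] J. Heiny and T. Mikosch. Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: the iid case. *Stochastic Process. Appl.*, 127, 2017.

[13] Ž. Virk. Contractions in persistence and metric graphs. *Bull. Malays. Math. Sci. Soc.*, 45, 2022.

[14] W. Chachólski, A. Jin, M. Scolamiero and F. Tombari. Homotopical decompositions of simplicial and Vietoris Rips complexes. *J. Appl. Comput. Topol.*, 5, 2021.

[15] P. Billingsley. *Convergence of Probability Measures*, second edition. Wiley, 1999.

# Appendices

## A Related work

**Topological crackle.** Adler, Bobrowski and Weinberger [5] showed that heavy-tailed samples in a fixed Euclidean space produce spurious homology, with different degrees occupying different radial layers. Poisson limits and limits of persistence diagrams were obtained in [6, 7]. The idea of attributing spurious bars to rare finite clusters comes from that work. Here the dimension grows and the noise is added to a latent space. Clusters form through shared coordinates, and the first spurious cycles use the latent space to close up.

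**High-dimensional noise.** The offset in squared distances is well known [3, 10]. Hiraoka et al. [8] study its effect on persistence diagrams for Gaussian noise and a fixed sample size. Damrich et al. [9] examine how persistent homology fails under high-dimensional noise and propose spectral remedies. The consistency theorem we extend is that of [1]. We know of no earlier degree-dependent thresholds relating $n$ and $p$ in this setting.

**Heavy-tailed random matrices.** Splitting a matrix into a concentrated part and a few large entries is a standard technique, as is counting large entries that share a row or column [11, 12]. Proposition 1 and lemma 1 use these techniques. The exponent $a_0$ is the familiar threshold for a single large entry.

**Decompositions of Rips complexes.** Virk [13] used 1-Lipschitz retractions to embed the persistent homology of a subspace, and the first assertion of theorem 1 is an instance of this idea. Lemma 2 below is close to the use of obstruction complexes in [14]. The additional ingredient is lemma 3, which prevents different groups from contributing jointly to relative homology.

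## B Proofs and supporting results for section 2

For nonempty $S\subseteq O$, its set of common neighbours in $\mathcal M$ is
$$\mathcal M_t(S)=\{x\in\mathcal M:\|x-x_u\|^2+\|s_u\|^2\le t^2\text{ for all }u\in S\}.$$
This is nonempty exactly when $\beta(S)\le t$. Let $K_t=R_t(O)$, and let $L_t$ be the subcomplex of those $S\in K_t$ with $\mathcal M_t(S)\neq\emptyset$. If $u,v\in S\in K_t$ belong to different groups, orthogonality gives
$$\|x_u-x_v\|^2+\|s_u\|^2+\|s_v\|^2\le t^2.\tag{1}$$

**Lemma 2.** *Suppose that, for all $t$ in an interval, $R_t(\mathcal M_t(S))$ is contractible for every $S\in L_t$. On that interval there is an isomorphism of persistence modules*
$$H_k(R_t(\mathcal V),R_t(\mathcal M))\cong H_k(K_t,L_t).$$

*Proof.* Let $W_t$ be the subcomplex of $R_t(\mathcal V)$ consisting of simplices whose intersection with $O$ is empty or belongs to $L_t$. Filter the relative chain complex $C_*(W_t,R_t(\mathcal M))$ by the number of outliers in a simplex. This filtration is finite.

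The simplices with outlier set $S\in L_t$ are the sets $S\cup S'$, where $S'$ is empty or is a simplex of $R_t(\mathcal M_t(S))$. Each graded piece is therefore a direct sum of shifted augmented chain complexes of contractible complexes. Hence $H_*(W_t,R_t(\mathcal M))=0$. By the exact sequence of a triple, inclusion induces an isomorphism
$$H_k(R_t(\mathcal V),R_t(\mathcal M))\to H_k(R_t(\mathcal V),W_t).$$

A simplex outside $W_t$ has no vertex in $\mathcal M$, because its outliers have no common neighbour there. The simplices outside $W_t$ are thus exactly those of $K_t\setminus L_t$. So the inclusion $(K_t,L_t)\to(R_t(\mathcal V),W_t)$ is an isomorphism on relative chains. Both inclusions commute with increasing $t$. ∎

**Charts on regular spaces.** Put $\gamma^2=1+1/\max(d,15)$. If $\mathcal M$ is regular, there is $T_0>0$ such that each $a\in\mathcal M$ has a map $\Phi:\Delta\to\mathcal M$, defined on a compact convex set $0\in\Delta\subset\mathbb R^d$, with these properties:

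1. $\Phi(0)=a$, and $\Phi(\Delta)$ contains every point of $\mathcal M$ within distance $T_0$ of $a$.
2. $\|w-w'\|\le\|\Phi(w)-\Phi(w')\|\le\gamma\|w-w'\|$ on $\Delta$.
3. For every $x\in\Phi(\Delta)$, the function $w\mapsto\|\Phi(w)-x\|^2$ is convex.

For convex $\mathcal M$, take $\Delta=\mathcal M-a$, $\Phi(w)=a+w$ and $T_0=\infty$.

For a manifold, let $\Phi$ be the local inverse of orthogonal projection onto the tangent space at $a$, restricted to the ball of radius $T_0$. By compactness, for small $T_0$ these maps exist for all $a$, satisfy property 1, and have uniformly bounded second derivatives. Since $D\Phi(0)$ is an isometry, property 2 holds after reducing $T_0$. The Hessian of $\frac12\|\Phi(w)-x\|^2$ is
$$D\Phi^\top D\Phi+\langle\Phi(w)-x,D^2\Phi\rangle\succeq(1-O(T_0))\mathbf I_d,$$
so property 3 holds after a further reduction.

**Lemma 3.** *Let $\mathcal M$ be regular, $t\le T_0$ and $S\in K_t$.*

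*(a) If $S\in L_t$, then $R_t(\mathcal M_t(S))$ is contractible.*

*(b) If $S$ meets at least two groups, then $S\in L_t$.*

*Proof.* Take a chart centred at the foot of a member of $S$. All feet of $S$ and all points of $\mathcal M_t(S)$ are within $t$ of the centre, so they lie in the chart.

(a) By property 3, $\mathcal M_t(S)=\Phi(Q)$ for a compact convex set $Q$. By property 2, $\|w\|\le t$ on $Q$. Let $w_0$ be the point of $Q$ nearest to the origin. Convexity gives $\|w-w_0\|\le\|w\|\le t$ for all $w\in Q$. Define $F:Q\to Q$ by
$$F(w)=\begin{cases}(w+w_0)/2,&\|w-w_0\|>t/2,\\ w,&\text{otherwise.}\end{cases}$$

Call $w,w'\in Q$ adjacent if $\|\Phi(w)-\Phi(w')\|\le t$, allowing $w=w'$. If they are adjacent and $F$ moves $w$, then
$$\|F(w)-w'\|^2=\tfrac12\|w-w'\|^2+\tfrac12\|w_0-w'\|^2-\tfrac14\|w-w_0\|^2\le\tfrac{15}{16}t^2.$$
Since $\gamma^2\le16/15$, the points $F(w)$ and $w'$ are adjacent. If $F$ moves both points, then $\|F(w)-F(w')\|\le t/2$, so their images are also adjacent.

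Thus the union of any simplex with its image is a simplex. In other words, $F$ is simplicial and contiguous to the identity. Also $\|F(w)-w_0\|\le t/2$ for every $w$, so $F$ is contiguous to the constant map $w_0$. Contiguous maps are homotopic, which proves (a).

(b) Choose $u_*\in S$ maximising $\|s_u\|$. Let $S_1\ne\emptyset$ be the intersection of $S$ with a group not containing $u_*$. By (1),
$$\|s_v\|^2\le t^2/2\qquad(v\in S_1).$$
The chart coordinates $w_v$ of the feet of $S_1$ have diameter at most $t$. By Jung's theorem, their convex hull contains a point $w$ with $\|w-w_v\|^2\le t^2d/(2d+2)$ for all $v\in S_1$.

Put $x=\Phi(w)$. Since $\gamma^2\le(d+1)/d$,
$$\|x-x_v\|^2+\|s_v\|^2\le t^2/2+t^2/2=t^2\qquad(v\in S_1).$$
For $u\in S\setminus S_1$, property 3 and (1) give
$$\|x-x_u\|^2\le\max_{v\in S_1}\|x_v-x_u\|^2\le t^2-\|s_u\|^2.$$
Hence $x\in\mathcal M_t(S)$. ∎

*Proof of theorem 1.* Sending each outlier to its foot is a 1-Lipschitz retraction $\mathcal V\to\mathcal M$. It induces simplicial retractions that commute with increasing $t$. The exact sequence of the pair therefore gives
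$$H_k(R_t(\mathcal V))\cong H_k(R_t(\mathcal M))\oplus H_k(R_t(\mathcal V),R_t(\mathcal M))$$
as persistence modules. This proves the first assertion.

For (a), let $u\in S\in K_t$. If $|S|\ge2$, then (1) shows that $x_u\in\mathcal M_t(S)$. The same holds if $S=\{u\}\in L_t$. Every point of $\mathcal M_t(S)$ is within $t$ of $x_u$, so in both cases $R_t(\mathcal M_t(S))$ is a cone. Lemma 2 applies at all scales, and $K_t\setminus L_t$ contains only vertices. The relative homology thus vanishes in positive degrees.

For (b), lemmas 2 and 3(a) identify the relative module with $H_k(K_t,L_t)$ for $t\le T_0$. By lemma 3(b), every simplex of $K_t\setminus L_t$ lies within one group. The relative chain complex is therefore a direct sum over groups, compatibly with increasing $t$.

A group with at most $k$ members has no $k$-chains. A group $G$ with $k+1$ members has no $(k+1)$-chains, and its only possible $k$-simplex is $G$ itself. This simplex belongs to $K_t\setminus L_t$ exactly when $\mathrm{diam}(G)\le t<\beta(G)$. It is a relative cycle exactly when $\beta(G\setminus\{u\})\le t$ for all $u\in G$. The contribution of $G$ is therefore the interval module on $[\alpha(G),\beta(G))$. ∎

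## C Proofs and supporting results for section 3

For fixed $\epsilon$, let $\pi=\max_{i,l}\mathbb P(|e_{il}|>\epsilon)$. By **A3**,
$$n\pi=O(\lambda),\qquad p\pi=O(p^{1-q/2})\to0.\tag{2}$$

*Proof of proposition 1.* Put $\delta=p^{-(q-2)/(4q)}$. Write $e_i=b_i+c_i$, where $b_i$ retains the entries of absolute value at most $\delta$ and $c_i$ retains the rest.

*Step 1: the $c_i$ are sparse.* By **A3**, $\sum_l\mathbb P(|e_{il}|>\delta)\le Cp^{-(q-2)/4}$. Fix an integer $J>4A/(q-2)$. By independence, the probability that some $c_i$ has at least $J$ nonzero entries is at most
$$n\big(Cp^{-(q-2)/4}\big)^J\to0.$$

*Step 2: the $b_i$ concentrate.* Since $q>2$, the variables $E_{il}^2$ are uniformly integrable. As $\delta\sqrt p\to\infty$, it follows that $\max_i\mathbb E\|c_i\|^2\to0$. Hence, uniformly in $i$,
$$\mathbb E\|b_i\|^2=\sigma^2-o(1),\qquad\|\mathbb Eb_i\|=\|\mathbb Ec_i\|=o(1).$$

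For any $i,j$, the product $b_i\cdot b_j$ is a sum of independent terms bounded by $\delta^2$, with total variance at most $\sigma^2\delta^2$. By **A1** and **A2**, $\max_j\|f_j\|\le C$ with high probability. Conditionally on such a signal, $b_i\cdot f_j$ is a sum of independent terms bounded by $C\delta$, with total variance at most $C^2\delta^2$.

By Bernstein's inequality, each of these sums deviates from its mean by more than a fixed $\eta>0$ with probability at most $2\exp(-c_\eta/\delta)$. A union bound, using $n\le p^A$, gives
$$\max_{i,j}\big|b_i\cdot b_j-\sigma^2\mathbf 1[i=j]\big|+\max_{i,j}|b_i\cdot f_j|=o_{\mathbb P}(1).$$

*Step 3: distances.* For $i\ne j$, put $w_{ij}=f_i+b_i-f_j-b_j$. By step 2 and **A2**, uniformly over pairs,
$$\|w_{ij}\|^2=\|x_i-x_j\|^2+2\sigma^2+o_{\mathbb P}(1),\qquad\|w_{ij}\|_\infty=o_{\mathbb P}(1).$$
On the event of step 1,
$$|w_{ij}\cdot(c_i-c_j)|\le\sqrt{2J}\,\|w_{ij}\|_\infty\|c_i-c_j\|.$$

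Define
$$\hat\rho_{ij}^2=\big(p^{-1}\|\mathbf Y_i-\mathbf Y_j\|^2-2\sigma^2\big)_+,\qquad\rho_{ij}^2=\|x_i-x_j\|^2+\|c_i-c_j\|^2.$$
Since $p^{-1/2}(\mathbf Y_i-\mathbf Y_j)=w_{ij}+c_i-c_j$, there is $\eta_n=o_{\mathbb P}(1)$ with $|\hat\rho_{ij}^2-\rho_{ij}^2|\le\eta_n(1+\rho_{ij})$ for all $i,j$. Treating $\rho_{ij}\le1$ and $\rho_{ij}>1$ separately gives
$$|\hat\rho_{ij}-\rho_{ij}|\le\max\{\sqrt{2\eta_n},2\eta_n\}.$$
Once $\delta<\epsilon$, we also have $\|c_i-s_i\|\le\sqrt J\epsilon$. Therefore
$$\max_{i,j}\Big|\hat\rho_{ij}-\|(x_i,s_i)-(x_j,s_j)\|\Big|\le2\sqrt J\epsilon+o_{\mathbb P}(1).\tag{3}$$

*Step 4: diagrams.* By (2), each row has no spike with probability $1-o(1)$, independently of its latent position. Since $\nu$ has full support, a finite covering argument shows that $\{x_i:s_i=0\}$ converges to $\mathcal M$ in Hausdorff distance, in probability.

Match each index $i$ to $(x_i,s_i)\in\mathcal V_\epsilon$. Also match each $x\in\mathcal M$ to a spike-free row whose latent position is nearest to $x$. By (3), this correspondence has distortion at most $2\sqrt J\epsilon+o_{\mathbb P}(1)$. Since $\widehat D_k$ is the Rips diagram of $\hat\rho$, stability proves the claim with $C_0=2\sqrt J$. ∎

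*Proof of lemma 1.* Write $m=k+1$.

(a) Form the bipartite graph on rows and columns whose edges are the spikes. A group with at least $m$ members contains $m$ rows that are connected through shared columns. The bipartite graph then contains a tree on these rows and $j$ columns, for some $1\le j\le m$. Such a tree has $m+j-1$ edges, so the expected number of them is
$$O\big(n^mp^j\pi^{m+j-1}\big)=O\big(\Lambda_k(p\pi)^{j-1}\big).$$
Summing over $j$ and using (2) proves the first claim. If a group with exactly $m$ members is not simple, the tree can be chosen with $2\le j\le m+1$. This proves the second claim.

(b) By **A4**, the density of $e_{il}$ is
$$(1+o(1))\,\kappa p^{-q/2}|h|^{-q-1},\qquad\text{uniformly over }|h|>\epsilon.\tag{4}$$
In particular $n\pi\sim\lambda\,\nu_*(|h|>\epsilon)\to0$. The number of columns among the first $p'$ with exactly $m$ spikes is binomial. Its success probability tends to zero, and its mean is
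$$p'\binom nm\pi^m(1-\pi)^{n-m}\longrightarrow\frac{\theta}{m!}\,\nu_*(|h|>\epsilon)^m.$$
It therefore converges in total variation to the Poisson law with this mean.

The expected number of these columns for which one of the $m$ rows has another spike is $O(p\pi)\to0$. With high probability, then, these columns correspond exactly to the simple groups in question and involve disjoint sets of rows.

Given the positions of all spikes, the feet of distinct rows are i.i.d. with law $\nu$. Independently, the heights are i.i.d. with the law of $e_{il}$ conditioned on $|e_{il}|>\epsilon$. By (4), the law of each foot–height pair converges in total variation to the normalised restriction of $\nu_*$. ∎

## D Proofs and supporting results for section 4

*Proof of theorem 2.* By theorem 1, $D_k$ is a sub-diagram of $\mathrm{dgm}_k(\mathcal V_\epsilon)$. Restrict the matching supplied by proposition 1 to this sub-diagram, and let $\epsilon\to0$. This proves (a).

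In case (b), $\Lambda_0\to0$, so by lemma 1(a) there are no outliers with high probability. In case (c), $\Lambda_1\to0$, so all groups are singletons with high probability and theorem 1(a) applies. In both cases $\mathrm{dgm}_k(\mathcal V_\epsilon)=D_k$ with high probability, in the stated degrees. Apply proposition 1 and let $\epsilon\to0$. ∎

**Lemma 4.** *Assume **A1**–**A3**, and fix $k$, $T$ and $\ell>0$. Suppose that for every sufficiently small $\epsilon$ the following holds along a subsequence: with probability bounded away from zero, the truncated spurious diagram $\mathcal S_k^T$ of $\mathcal V_\epsilon$ contains a bar of length at least $\ell$. Then degree $k$ is not consistent up to scale $T$.*

*Proof.* The diagram $D_k^T$ has finitely many bars of length at least $\ell/2$. Choose $\ell/2<\ell_1<\ell_2<\ell$ so that none has length in $[\ell_1,\ell_2]$. This choice does not depend on $\epsilon$.

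On the stated event, theorem 1 shows that $\mathrm{dgm}_k(\mathcal V_\epsilon)^T$ has more bars of length at least $\ell_2$ than $D_k^T$ has bars of length at least $\ell_1$. Their bottleneck distance is therefore at least $(\ell_2-\ell_1)/2$. Choose $\epsilon$ with $C_0\epsilon<(\ell_2-\ell_1)/4$ and apply proposition 1. ∎

*Proof of theorem 3.* (a) Since $\Lambda_k\to0$, lemma 1(a) shows that every group has at most $k$ members with high probability. Theorem 1(b) then gives $\mathrm{dgm}_k(\mathcal V_\epsilon)^T=D_k^T$. Apply proposition 1 and let $\epsilon\to0$.

(b) We may assume $T<\infty$, since consistency passes to smaller scales. Suppose $\Lambda_k\not\to0$. Pass to a subsequence along which $\Lambda_k\ge\theta>0$ and either $\lambda\to0$ or $\inf\lambda>0$.

Fix a chart $\Phi$, centred at a relative interior point if $\mathcal M$ is convex. On the ball of radius $\rho$ about the origin, $\Phi$ changes distances by a factor $1+o(1)$ as $\rho\to0$.

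*Case 1: $\lambda\to0$.* We first find a set $S$ of $k+1$ points in $\mathcal M\times(\mathbb R\setminus\{0\})$ with $\alpha(S)<\beta(S)<T$. For $k=0$, any point of height $T/2$ will do.

For $1\le k\le d$, let $w_0,\ldots,w_k\in\mathbb R^d$ be unit vectors forming a regular simplex centred at the origin. Put
$$S=\{(\Phi(\rho w_j),2\rho):0\le j\le k\}.$$
The simplex has diameter at most $2$, and its facets have circumradius $(1-k^{-2})^{1/2}$. Using the images of the facet centres as common neighbours gives
$$\alpha(S)\le\big(\sqrt{5-k^{-2}}+o(1)\big)\rho.$$
Orthogonal projection onto the tangent space shows that every $x\in\mathcal M$ is at distance at least $\rho$ from some foot of $S$. Taking $x=\Phi(0)$ for the upper bound, we get
$$\sqrt5\,\rho\le\beta(S)\le(\sqrt5+o(1))\rho.$$
A sufficiently small $\rho$ therefore works.

The functions $\alpha$ and $\beta$ are continuous. So there are $\ell>0$ and an open set of tuples, with heights bounded away from zero, on which $\alpha+\ell<\beta<T$. This set has positive $\nu_*^{\otimes(k+1)}$-measure, because $\nu$ has full support.

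Apply lemma 1(b) with $p'=\lfloor\theta\lambda^{-(k+1)}\rfloor\le p$. For every small $\epsilon$, some simple group belongs to this open set with probability bounded away from zero. The direct sum over groups in the proof of theorem 1(b) holds whatever the sizes of the other groups. This group thus contributes a spurious bar of length at least $\ell$ below scale $T$, and lemma 4 applies.

*Case 2: $\inf\lambda>0$.* Since $k\le d$, the space $\mathbb R^d\times\mathbb R$ contains $k+1$ orthonormal vectors. Multiply these vectors and their negatives by a small $\rho<T/4$, and map the results into $\mathcal M\times\mathbb R$ using $\Phi$.

Choose disjoint open neighbourhoods $B_1,\ldots,B_{2k+2}\subset\mathcal M\times(-T/2,T/2)$ of the resulting points. Taking them small enough, points in opposite neighbourhoods are more than $1.9\rho$ apart, and points in any other pair are less than $1.5\rho$ apart. Given one point from each neighbourhood, the Rips complex at every $t\in[1.5\rho,1.9\rho]$ is the boundary of a cross-polytope, which is a $k$-sphere.

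Put $H=3T+\lambda^{1/(q+1)}$ and $I=[H-2T,H+2T]$. Every $h\in I$ is at least $T$ and is of order $\lambda^{1/(q+1)}$. By (4), the density of $e_{i1}$ on $I$ lies between two positive multiples of $1/n$. Hence, for constants $c,C>0$,
$$\mathbb P\big((x_i,e_{i1}-H)\in B_j\big)\ge c/n,\qquad\mathbb P(e_{i1}\in I)\le C/n.$$

Consider the event that exactly $2k+2$ rows have $e_{i1}\in I$, with one in each translated neighbourhood. Its probability is at least
$$n(n-1)\cdots(n-2k-1)\,(c/n)^{2k+2}(1-C/n)^n,$$
which is bounded away from zero. By (2) and independence of the columns, these rows have no other spike with conditional probability $1-o(1)$.

Take $\epsilon<T$. Every other point of $\mathcal V_\epsilon$ has first spike coordinate outside $I$, and so is more than $T$ away from the selected points. At scales up to $T$, their Rips complex is therefore disconnected from the rest and disjoint from $\mathcal M$. Its homology is a direct summand of the relative module. This gives a spurious bar of length at least $0.4\rho$, and lemma 4 applies. ∎

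*Proof of proposition 2.* Let $\iota_1,\ldots,\iota_k$ be orthonormal, and take
$$\mathcal M=\{\pm\iota_1\}\cup\{\pm1.2\,\iota_j:2\le j\le k\}.$$
Suppose $\Lambda_1\geq\theta>0$ along a subsequence, and let $\epsilon<1$. Apply lemma 1(b) to groups of size two, with $p'=\lfloor\theta\lambda^{-2}\rfloor$. With probability bounded away from zero, there is a simple group $G=\{u,v\}$ with feet $\iota_1,-\iota_1$ and heights in $[1,1.1]$.

For $t\in[2.01,2.2]$, the only non-edges of $R_t(\mathcal M\cup G)$ are
$$\{u,-\iota_1\},\qquad\{v,\iota_1\},\qquad\{1.2\,\iota_j,-1.2\,\iota_j\}\quad(2\le j\le k).$$
These are $k+1$ disjoint pairs covering all the vertices, so the complex is a $k$-sphere.

Setting every spike coordinate other than that of $G$ to zero is a 1-Lipschitz retraction $\mathcal V_\epsilon\to\mathcal M\cup G$. The class of the sphere therefore stays nonzero in $R_t(\mathcal V_\epsilon)$ throughout the interval. At these scales $R_t(\mathcal M)$ is a cone with apex $\iota_1$, so the class gives a spurious bar of length at least $0.19$. Apply lemma 4 with $T=\infty$. ∎

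## E Proof for section 5

*Proof of theorem 4.* Since $p\lambda^{k+1}\to\theta$, we have $\lambda\to0$ and $\Lambda_{k+1}=\lambda\Lambda_k\to0$. Fix $\epsilon>0$. By lemma 1(a), with high probability no group has more than $k+1$ members, and every group of that size is simple.

Let $Z$ be the claimed limit. Define $Z_\epsilon$ in the same way, using only tuples whose heights all exceed $\epsilon$ in absolute value. Theorem 1(b) and lemma 1(b), with $p'=p$, show that $\mathrm{dgm}_k(\mathcal V_\epsilon)^T\to Z_\epsilon$ in distribution.

Let $S$ be any tuple and let $u\in S$ have height $h_u$. Taking $x=x_u$ in the definition of $\beta$ gives
$$\beta(S)\le\mathrm{diam}(S)+|h_u|\le\alpha(S)+|h_u|.$$
Every bar omitted from $Z_\epsilon$ therefore has length at most $\epsilon$, so $d_{\rm b}(Z_\epsilon,Z)\le\epsilon/2$.

Finally, proposition 1 gives $d_{\rm b}(\widehat D_k^T,\mathrm{dgm}_k(\mathcal V_\epsilon)^T)\le C_0\epsilon+o_{\mathbb P}(1)$. Letting $n\to\infty$ and then $\epsilon\to0$, the approximation theorem for weak convergence [15, Theorem 3.2] yields $\widehat D_k^T\to Z$ in distribution. ∎
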